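\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{mdframed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pmin}{\mathcal{P}_{\min}}
\newcommand{\Pk}{\mathcal{P}_{\min}^{k}}
\newcommand{\Pt}{\mathcal{P}_{\min}^{\tau}}

\title{Inheritance of Convexity for Threshold-Restricted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the $\Pmin$-restricted game on a weighted graph, each coalition loses its minimum weight edges and splits into connected components. Skoda characterized the connected graphs for which this restriction preserves convexity, and showed that they have at most three different edge-weights. We solve the problem for all weighted graphs and all rules deleting the edges of weight at most a threshold, provided that the threshold does not increase when the coalition grows. Convexity is inherited if and only if a condition on single edges and a condition on two-edge paths hold. In that case $p$-monotonicity is also inherited for every $p\geq 2$. When the $k\geq 1$ smallest weights are deleted, the largest number of different edge-weights compatible with inheritance is exactly $k+\lfloor (1+\sqrt{8k+9})/2\rfloor$, and inheritance can be decided in $O(k^2n^2)$ time for $n$ players. We also give a polynomial test for any partition correspondence that is given by an oracle and is known to preserve superadditivity.
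\end{abstract}

\section{Introduction}
\label{secIntro}

A cooperative game $(N,v)$ on a finite set $N$ of $n$ players gives a worth $v(A)\in\mathbb{R}$ to each coalition $A\subseteq N$, with $v(\emptyset)=0$. When cooperation is limited, a coalition may have to act as several separate groups. This is described by a correspondence $\cP$, which specifies a partition $\cP(A)$ of each coalition $A$, and by the $\cP$-restricted game
\begin{equation}
\overline{v}(A)=\sum_{F\in\cP(A)}v(F),\qquad A\subseteq N.
\end{equation}
There is \emph{inheritance of convexity} for $\cP$ if $\overline v$ is convex whenever $v$ is. The Shapley value of $\overline v$ then lies in its core \citep{Shapley71}.

In the model of \citet{Myerson77}, the players are the vertices of a graph and $\cP_M(A)$ is the partition of $A$ into connected components. Convexity is inherited exactly when the graph is cycle-complete \citep{NB91}. Other properties of this model were examined by \citet{Slikker00}, \citet{SV22} and \citet{DV25}. For a weighted graph, \citet{GS12} introduced the correspondence $\Pmin$, which removes the minimum weight edges of the subgraph induced by $A$ before taking components. \citet[Theorems 20--22]{Skoda17b} characterized the connected weighted graphs with inheritance of convexity for $\Pmin$. The same paper proves that they have at most three different edge-weights, recognizes them in $O(n^2)$ time, and gives necessary conditions for disconnected graphs. Convexity restricted to connected coalitions is treated by \citet{Skoda19,Skoda20a}, and the variant in which the minimum is taken separately in each component by \citet{Skoda20b}. For arbitrary correspondences, \citet{Skoda17a} obtained an abstract characterization by cyclic intersecting sequences. Its conditions range over arbitrary coalitions, so it does not directly give an efficient test.

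We extend the characterization of \citet{Skoda17b} from $\Pmin$ to the following class. Let $G=(N,E,w)$ be a weighted graph, connected or not, and let $E(A)$ be the set of edges with both ends in $A$. A \emph{threshold} is a function $\theta:2^N\to\mathbb{R}\cup\{\pm\infty\}$ such that $\theta(A)\geq\theta(B)$ whenever $A\subseteq B$. We define $\cP_\theta(A)$ as the set of components of the graph
\begin{equation}
\bigl(A,\ \{e\in E(A) : w(e)>\theta(A)\}\bigr).
\end{equation}
The choice $\theta=-\infty$ gives $\cP_M$, and the minimum weight in $E(A)$ gives $\Pmin$. Two further choices are natural. The correspondence $\Pt$ also deletes the edges whose weight is within a tolerance of the minimum. The correspondence $\Pk$ deletes the edges carrying the $k$ smallest weights of $E(A)$, that is, it performs the deletion step of $\Pmin$ $k$ times.

Our main result (Theorem~\ref{thMain}) states that, for every weighted graph and every threshold, inheritance of convexity is equivalent to two conditions, one on edges and one on paths with two edges. The same conditions characterize inheritance of $p$-monotonicity, for any $p\geq2$. They remain necessary if one only asks that the Shapley value of $\overline v$ lie in its core for every convex $v$. For $\Pt$ we turn them into an explicit description of the graphs (Theorem~\ref{thTolerance}). With zero tolerance, this gives the three cases of \citet{Skoda17b} in one statement, without the connectedness assumption. For $\Pk$ with $k\geq 1$, we prove that the maximum number of different edge-weights in a graph with inheritance of convexity is
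\[
k+\left\lfloor\frac{1+\sqrt{8k+9}}{2}\right\rfloor
\]
(Theorem~\ref{thWeights}). The sequence begins $3,5,6,7,9$, and its first term is Skoda's bound. The graphs can be recognized in linear time for $\Pt$ and in $O(k^2n^2)$ time for $\Pk$.

The proofs start from a criterion valid for any correspondence preserving superadditivity (Theorem~\ref{thGeneral}). It shows that cyclic obstructions of the kind found by \citet{Skoda17a} need only be sought among coalitions of $n-1$ players. For such a correspondence, inheritance of convexity can therefore be decided with $\binom n2+n+1$ evaluations of $\cP$. For $n\geq4$, any deterministic test needs $\binom n2$ evaluations in the worst case.

Section~\ref{secPrelim} fixes the notation and deals with unanimity games. Section~\ref{secGeneral} proves the general criterion, and Section~\ref{secThreshold} the characterization for thresholds. Section~\ref{secGraphs} treats $\Pt$ and $\Pk$ and ends with the complexity results.

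\section{Preliminary definitions and results}
\label{secPrelim}

All games are zero-normalized, \emph{i.e.}, $v(\{i\})=0$ for all $i\in N$. Graphs are simple. We write $A-z$ for $A\setminus\{z\}$ and $xy$ for the edge $\{x,y\}$, and we identify an edge with the set of its two ends. A \emph{biconnected component} of a graph is a maximal connected subgraph with at least one edge and no cut vertex of its own. A graph is \emph{cycle-complete} if all its biconnected components are complete. The word \emph{block} is reserved for partitions.

A game is \emph{convex} if $v(A\cup B)+v(A\cap B)\geq v(A)+v(B)$ for all $A,B\subseteq N$. The unanimity game $u_S$ has worth $1$ on the supersets of $S$ and $0$ elsewhere. Every game has a unique expansion $v=\sum_{|S|\geq2}d_v(S)u_S$. For $C\subseteq B\subseteq N$ with $|C|\geq2$, we set
\begin{equation}
\label{eqDelta}
\Delta_Cv(B):=\sum_{D\subseteq C}(-1)^{|D|}v(B\setminus D)=\sum_{C\subseteq S\subseteq B}d_v(S).
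\end{equation}
The second equality is immediate for unanimity games and follows in general by linearity. For $p\geq2$, the game is \emph{$p$-monotone} if $\Delta_Cv(B)\geq0$ whenever $C\subseteq B$ and $2\leq|C|\leq p$ (see \citealp{CJ89}). Convexity is the same as $2$-monotonicity, and unanimity games are $p$-monotone for all $p$.

Let $\cP$ be a correspondence. A coalition $A$ \emph{unites} two distinct players $x,y$ if they lie in the same block of $\cP(A)$, that is, if $\overline{u_{\{x,y\}}}(A)=1$. We call $\cP$ \emph{monotone} if every superset of a coalition uniting two players also unites them. This is equivalent to inheritance of superadditivity \citep{GS12}. It is necessary for inheritance of convexity, because a zero-normalized convex game is nondecreasing. For a monotone $\cP$ and players $x,y$ united by $N$, we define
\[
H(x,y)=\{z\in N : N-z \text{ does not unite } x \text{ and } y\}.
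\]
This set contains $x$ and $y$. By monotonicity it is contained in every coalition uniting them.

\medskip
\begin{mdframed}
\textbf{Pair Condition.}
\it If $N$ unites $x$ and $y$, then $H(x,y)$ unites $x$ and $y$.
\end{mdframed}
\medskip

This is a pairwise form of the condition by which \citet{GS12} characterized convexity of the games $\overline{u_S}$, namely that the blocks of $\cP(A\cap B)$ are the nonempty intersections of a block of $\cP(A)$ with a block of $\cP(B)$.

\begin{lemma}
\label{lemPair}
For a monotone correspondence, the following statements are equivalent:
\begin{enumerate}[1)]
\item The Pair Condition holds.
\item Every game $\overline{u_{\{x,y\}}}$ is convex.
\item The Shapley value of every game $\overline{u_{\{x,y\}}}$ lies in its core.
\item For any two players, there is at most one inclusion-minimal coalition uniting them.
\end{enumerate}
\end{lemma}

\begin{proof}
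Under 1), the game $\overline{u_{\{x,y\}}}$ is null or equal to $u_{H(x,y)}$, which gives 2). The Shapley value of a convex game lies in its core \citep{Shapley71}, so 2) implies 3).

Assume 3), and let $A$ be a minimal coalition uniting $x$ and $y$. A player $z\in A$ has no negative marginal contribution in $\overline{u_{\{x,y\}}}$ and at least one positive one, so its Shapley value is positive. If $z\notin H(x,y)$, then $N-z$ has the same worth as $N$, and no core element gives $z$ a positive amount. Hence $A\subseteq H(x,y)$, so $A=H(x,y)$ and 4) holds.

Assume 4), let $N$ unite $x$ and $y$, and let $A$ be the minimal coalition uniting them. For $z\in A$, the coalition $N-z$ does not contain $A$ and so does not unite them. Thus $A\subseteq H(x,y)$, which gives 1).
\end{proof}

\section{Inheritance of convexity for monotone correspondences}
\label{secGeneral}

The \emph{intersection graph} of two partitions of a set is the bipartite graph with the blocks of the first on one side and the blocks of the second on the other, two blocks being adjacent when they meet. Restricting both partitions to a subset gives a subgraph. For $z\in N$, let $\Pi_z$ be the partition of $N$ formed by $\{z\}$ and the blocks of $\cP(N-z)$.

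\medskip
\begin{mdframed}
\textbf{Forest Condition.}
\it For all distinct $i,j\in N$, the intersection graph of $\Pi_i$ and $\Pi_j$ has no cycle.
\end{mdframed}
\medskip

The idea that cyclic patterns of intersections obstruct inheritance is due to \citet{Skoda17a}, as is the use of the games $v_S$ below to detect them. Acyclicity of the intersection graph is also the classical test for compatibility of two characters in phylogenetics \citep{EM77}. Sufficiency will follow from the next lemma, in which only two of the partitions are subject to a hypothesis.

\begin{lemma}
\label{lemIntervals}
Let $\Gamma_1,\ldots,\Gamma_p$, with $p\geq2$, be partitions of a finite set $F$, and assume that the intersection graph of $\Gamma_1$ and $\Gamma_2$ has no cycle. Let $\mathcal U$ be the family of subsets of $F$ meeting at least two blocks of each $\Gamma_a$. Then $\mathcal U$ is a disjoint union of intervals $\{S : X\subseteq S\subseteq Y\}$ with $2\leq|X|\leq p$.
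\end{lemma}

\begin{proof}
For any nonempty $R\subseteq F$, the intersection graph of the restrictions of $\Gamma_1$ and $\Gamma_2$ to $R$ is a forest without isolated vertices. It has a leaf, which is a block of one restriction contained in a block of the other. By repeatedly removing an element of such a leaf, we order $F$ as $x_1,x_2,\ldots$ so that, in each set $R_i=\{x_i,x_{i+1},\ldots\}$, the two restricted blocks containing $x_i$ are nested.

Fix $i$, and let $O_a$ be the set of elements of $R_i$ outside the block of $\Gamma_a$ containing $x_i$. A set $S$ with first element $x_i$ belongs to $\mathcal U$ if and only if it meets each of $O_1,\ldots,O_p$. The sets $O_1$ and $O_2$ are nested, say $O_2\subseteq O_1$, so the requirement on $O_1$ is redundant. Classify these sets $S$ by the sequence $(y_2,\ldots,y_p)$, where $y_a$ is the first element of $S\cap O_a$. The class of a sequence that occurs is the interval with
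\[
X=\{x_i,y_2,\ldots,y_p\},\qquad Y=R_i\setminus\bigcup_{a=2}^p\{y\in O_a : y\text{ precedes }y_a\}.
\]
As $y_2\neq x_i$, we have $2\leq|X|\leq p$. These classes, over all $i$, partition $\mathcal U$.
\end{proof}

\begin{theorem}
\label{thGeneral}
For a monotone correspondence $\cP$, the following statements are equivalent:
\begin{enumerate}[1)]
\item There is inheritance of convexity.
\item There is inheritance of $p$-monotonicity for every $p\geq2$.
\item The Pair and Forest Conditions hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 2) implies 1). Assume 1). The Pair Condition holds by Lemma~\ref{lemPair}. Suppose that the intersection graph of $\Pi_i$ and $\Pi_j$ has a cycle of length $2l$. For each edge of the cycle, choose a player in the intersection of its two blocks. We obtain a set $S$ of $2l$ players, and each block on the cycle contains exactly two of them. In particular $i,j\notin S$. The game $v_S(A)=\max(|A\cap S|-1,0)$ is convex, and $\overline{v_S}(A)$ equals $|A\cap S|$ minus the number of blocks of $\cP(A)$ meeting $S$. By monotonicity, $S$ lies in one block of $\cP(N)$. No two players of $S$ are united by both $N-i$ and $N-j$, so none are united by $N\setminus\{i,j\}$. Therefore
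\[
\overline{v_S}(N)+\overline{v_S}(N\setminus\{i,j\})=2l-1<l+l=\overline{v_S}(N-i)+\overline{v_S}(N-j),
\]
a contradiction. This proves 3).

Assume 3). By the Pair Condition, $A$ unites two players if and only if $N$ and all the coalitions $N-z$ with $z\notin A$ unite them. Applying this to all pairs in a set $S$ with $|S|\geq2$, we get
\[
\overline{u_S}(A)=\overline{u_S}(N)\prod_{z\notin A}\overline{u_S}(N-z).
\]
Hence, for $C\subseteq B$ with $2\leq|C|\leq p$,
\[
\Delta_C\overline{u_S}(B)=\overline{u_S}(B)\prod_{z\in C}\bigl(1-\overline{u_S}(N-z)\bigr).
\]
For $F\in\cP(B)$, let $\mathcal U_F$ be the family of subsets of $F$ meeting at least two blocks of $\Pi_z$ for each $z\in C$. The right-hand side above is $1$ if $S$ belongs to some $\mathcal U_F$, and $0$ otherwise. By linearity,
\[
\Delta_C\overline v(B)=\sum_{F\in\cP(B)}\ \sum_{S\in\mathcal U_F}d_v(S).
\]
Apply Lemma~\ref{lemIntervals} to the restrictions to $F$ of the partitions $\Pi_z$, $z\in C$. By (\ref{eqDelta}), each inner sum is a sum of terms $\Delta_Xv(Y)$ with $2\leq|X|\leq p$. These are nonnegative when $v$ is $p$-monotone, which proves 2).
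\end{proof}

\section{Inheritance of convexity for threshold correspondences}
\label{secThreshold}

Let $G=(N,E,w)$ be a weighted graph and $\theta$ a threshold. An edge $e$ is \emph{active in $A$} if $e\in E(A)$ and $w(e)>\theta(A)$. It is then active in every superset of $A$, so $\cP_\theta$ is monotone.

\begin{lemma}
\label{lemForest}
The correspondence $\cP_\theta$ satisfies the Forest Condition.
\end{lemma}

\begin{proof}
Let $i\neq j$, with $\theta(N-i)\leq\theta(N-j)$. An edge active in $N-j$ and not incident to $i$ is active in $N-i$. So each block of $\Pi_j$ not containing $i$ lies within a block of $\Pi_i$. At most one block of $\Pi_j$ thus has degree greater than one in the intersection graph, whereas a cycle would contain two such blocks.
\end{proof}

An edge is \emph{live} if it is active in $N$. We denote by $L$ the graph on $N$ formed by the live edges. The \emph{veto set} of a live edge $e$ is
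\[
K(e)=\{z\in N : \theta(N-z)\geq w(e)\}.
\]
Veto sets are nested, since $w(e)\leq w(f)$ implies $K(f)\subseteq K(e)$. We denote their union by $K$. Three facts follow from the definitions and from the inequality $\theta(N-z)\leq\theta(A)$ for $z\notin A$.
\begin{enumerate}
\item[(V1)] If $e$ is active in $A$, then $K(e)\subseteq A$.
\item[(V2)] A live edge $e$ is active in $N-z$ if and only if $z\notin K(e)\cup e$.
\item[(V3)] If $z\notin K$, then $\cP_\theta(N-z)$ is the set of components of $L-z$.
\end{enumerate}
A path $x,z,y$ of $L$ is \emph{avoidable} if $z\notin K(xz)\cup K(zy)$ and $N-z$ unites $x$ and $y$. Such a path lies on a cycle of $L$, and hence in a biconnected component of $L$.

\medskip
\begin{mdframed}
\textbf{Edge Condition.}
\it For every live edge $xy$, the coalition $K(xy)\cup\{x,y\}$ unites $x$ and $y$.
\end{mdframed}
\medskip
\begin{mdframed}
\textbf{Bypass Condition.}
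\it For every avoidable path $x,z,y$, the coalition $K(xz)\cup K(zy)\cup\{x,y\}$ unites $x$ and $y$.
\end{mdframed}

\begin{theorem}
\label{thMain}
Let $G=(N,E,w)$ be any weighted graph and $\theta$ any threshold. For $\cP_\theta$, the following statements are equivalent:
\begin{enumerate}[1)]
\item There is inheritance of convexity.
\item There is inheritance of $p$-monotonicity for every $p\geq2$.
\item There is inheritance of $p$-monotonicity for some $p\geq2$.
\item For every convex game $v$, the Shapley value of $\overline v$ lies in the core of $\overline v$.
\item The Pair Condition holds.
\item The Edge and Bypass Conditions hold.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lemForest} and Theorem~\ref{thGeneral}, statements 1), 2) and 5) are equivalent. They imply 3) and 4). Conversely, each of 3) and 4), applied to the games $u_{\{x,y\}}$, gives 5) by Lemma~\ref{lemPair}.

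Assume 5). For a live edge $xy$, (V2) gives $H(x,y)\subseteq K(xy)\cup\{x,y\}$, and the Edge Condition follows. Let $x,z,y$ be an avoidable path, and let $u$ be a player outside $K(xz)\cup K(zy)\cup\{x,y\}$. If $u=z$, then $N-u$ unites $x$ and $y$ by definition. If $u\neq z$, both edges of the path are active in $N-u$ by (V2). In either case $u\notin H(x,y)$, and the Bypass Condition follows.

Assume 6). By Lemma~\ref{lemPair}, it suffices to rule out two distinct minimal coalitions $A$ and $B$ uniting the same players $x$ and $y$. Suppose that they exist, with $\theta(B)\leq\theta(A)$, and choose $z\in A\setminus B$. As $B\subseteq N-z$, the coalition $N-z$ unites $x$ and $y$, and
\[
\theta(N-z)\leq\theta(B)\leq\theta(A).
\]
Let $\gamma$ be an elementary path from $x$ to $y$ whose edges are active in $A$. The last inequality and (V1) give
\begin{equation}
\label{eqVeto}
K(e)\subseteq A-z\quad\text{for every edge $e$ of $\gamma$}.
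\end{equation}
By the Edge Condition, $A-z$ unites the ends of every edge of $\gamma$ not incident to $z$. If $z$ is not on $\gamma$, then $A-z$ unites $x$ and $y$, contradicting the minimality of $A$.

Otherwise $z$ is an interior vertex of $\gamma$, since $x,y\in B$. Let $x'$ and $y'$ be its neighbours on $\gamma$, on the sides of $x$ and $y$ respectively. Then $x$ and $x'$ lie in one block of $\cP_\theta(A-z)$, and so do $y$ and $y'$. Since $N-z$ unites $x$ and $y$, it also unites $x'$ and $y'$. By (\ref{eqVeto}), the path $x',z,y'$ is avoidable, and the Bypass Condition shows that $A-z$ unites $x'$ and $y'$. Thus $A-z$ unites $x$ and $y$, which is the same contradiction.
\end{proof}

The Bypass Condition constrains the global shape of $L$. Call \emph{hub} a component of the subgraph of $L$ induced by $K$. Let $L^*$ be the simple graph obtained from $L$ by contracting each hub to a single vertex. Two hubs are never adjacent in $L^*$.

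\medskip
\begin{mdframed}
\textbf{Hub Condition.}
\it Every biconnected component of $L^*$ either contains no hub and is complete, or contains exactly one hub, which is adjacent to all its other vertices.
\end{mdframed}

\begin{proposition}
\label{propHub}
Let $G$ be a weighted graph and $\theta$ a threshold.
\begin{enumerate}
\item The Bypass Condition implies the Hub Condition.
\item The Edge and Hub Conditions imply the Bypass Condition for all avoidable paths $x,z,y$ with $K(xz)\cup K(zy)=K$.
\end{enumerate}
In particular, if all live edges have the same veto set, there is inheritance of convexity for $\cP_\theta$ if and only if the Edge and Hub Conditions hold.
\end{proposition}

\begin{proof}
1. Let $Q$ be a biconnected component of $L^*$, let $z$ be a vertex of $Q$ that is not a hub, and let $X,Y$ be distinct neighbours of $z$ in $Q$. Choose neighbours $x,y$ of $z$ in $L$ with images $X,Y$. Since $Q-z$ is connected, $x$ and $y$ are connected in $L-z$. As $z\notin K$, the path $x,z,y$ is avoidable by (V3). By the Bypass Condition, $L$ has a path from $x$ to $y$ whose interior vertices are in $K$. All vertices of this path that are in $K$ belong to one hub. Consequently:
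\begin{enumerate}[(a)]
\item if $X$ is a hub, then $X$ and $Y$ are adjacent;
\item if neither $X$ nor $Y$ is a hub, then they are adjacent, or both are adjacent to some hub, which then lies on a cycle with $X,z,Y$ and belongs to $Q$.
\end{enumerate}
If $Q$ has no hub, (b) shows that no two of its vertices are at distance two, so $Q$ is complete. If $Q$ has a hub $X$, then no neighbour of $X$ is a hub, and (a) shows that no vertex of $Q$ is at distance two from $X$. So $X$ is adjacent to all other vertices of $Q$ and is its only hub.

2. Here $z\notin K$. Let $X,Y$ be the images of $x,y$ in $L^*$. If $X\neq Y$, then $X,z,Y$ lie on a cycle of $L^*$. By the Hub Condition, $X$ and $Y$ are therefore equal, adjacent, or adjacent to a common hub. In each case $L$ has a path from $x$ to $y$ inside $K\cup\{x,y\}$. By the Edge Condition this coalition unites the ends of each edge of the path, and hence $x$ and $y$.
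\end{proof}

\begin{remark}
For $\theta=-\infty$, all veto sets are empty, the Edge Condition always holds, and $L^*=G$. Proposition~\ref{propHub} then reduces to the theorem of \citet{NB91}.
\end{remark}

\section{Graphs satisfying inheritance of convexity}
\label{secGraphs}

If no edge is live, every restricted game is null and convexity is inherited. We leave this case aside in the characterizations below.

\subsection{Minimum weight with a tolerance}

Let $\tau:\mathbb R\to\mathbb R$ be nondecreasing with $\tau(s)\geq s$ for all $s$, for example $\tau(s)=s+\varepsilon$ with $\varepsilon\geq0$. The correspondence $\Pt$ is given by the threshold $\theta(A)=\tau(\min_{e\in E(A)}w(e))$, with $\theta(A)=+\infty$ if $E(A)=\emptyset$.

We say that an edge $e$ \emph{supports} an edge $f$ if $\tau(w(e))<w(f)$. An edge of $E(A)$ is active in $A$ if and only if some edge of $E(A)$ supports it. In particular, a lightest edge of $E(A)$ is not active in $A$. Let $E_0$ be the set of edges supporting at least one edge. Let $E'$ be the set of edges supported by exactly one edge, and $E''$ the set of edges supported by at least two. Then $L=(N,E'\cup E'')$.

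A minimum weight edge supports every live edge, and a maximum weight edge is supported by every edge of $E_0$. So if $E'\neq\emptyset$, the minimum weight edge is unique, and we denote it by $e_1$. The veto set of a live edge is the intersection of the edges supporting it. Hence $K(f)=e_1$ for $f\in E'$, and $|K(f)|\leq1$ for $f\in E''$.

\begin{theorem}
\label{thTolerance}
Let $G=(N,E,w)$ be a weighted graph with at least one live edge. There is inheritance of convexity for $\Pt$ if and only if some vertex $a$ satisfies the following conditions, where $T=e_1$ if $E'\neq\emptyset$ and $T=\{a\}$ otherwise.
\begin{enumerate}
\item Every edge of $E_0$ is incident to $a$.
\item Every edge $xy\in E''$ is not incident to $a$ and is supported by an edge $ax$ or $ay$.
\item Every biconnected component of $L$ either is disjoint from $T$ and complete, or has exactly one vertex in $T$, which is adjacent in $L$ to all its other vertices.
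\item In every biconnected component of $L$, the edges of $E''$ with no end in $T$ form vertex-disjoint complete graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that the Edge Condition holds if and only if some vertex $a$ satisfies Conditions 1 and 2. Every $f\in E'$ is active in $K(f)\cup f=e_1\cup f$. If $E''=\emptyset$, then $E_0=\{e_1\}$ and both statements hold. Let $E''\neq\emptyset$. Conditions 1 and 2 imply that every $f\in E''$ has veto set $\{a\}$ and is active in $\{a\}\cup f$, which gives the Edge Condition.

Conversely, assume the Edge Condition. A coalition of two players has no active edge, so the veto set of any $f\in E''$ consists of one vertex outside $f$. Taking $f$ of maximum weight, we obtain a vertex $a$ satisfying Condition 1. Then every $xy\in E''$ has veto set $\{a\}$, with $a\notin\{x,y\}$, and $\{a,x,y\}$ unites $x$ and $y$. If $xy$ were not active in this coalition, both $ax$ and $ay$ would be. The lightest of the three edges would then be $xy$, and it would support $ax$, contradicting Condition 1. So $xy$ is active in $\{a,x,y\}$, which gives Condition 2.

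Now assume Conditions 1 and 2. We have $K=T$, and a live edge $f$ is active in $A$ if and only if $K(f)\cup f\subseteq A$. As $e_1$ is not live, $L^*=L$ and Condition 3 is the Hub Condition. By Theorem~\ref{thMain}, it remains to show that the Bypass Condition is equivalent to Conditions 3 and 4. When $E'\neq\emptyset$, we write $e_1=ab$.

Assume the Bypass Condition. Proposition~\ref{propHub} gives Condition 3. Let $xz$ and $zy$ be distinct edges of $E''$ in one biconnected component, with $x,y,z\notin T$. By (V3) the path $x,z,y$ is avoidable, so $\{a,x,y\}$ unites $x$ and $y$. Only edges of $E''$ can be active in this coalition, and they are not incident to $a$. Hence $xy\in E''$, which proves Condition 4.

Assume Conditions 3 and 4. Let $x,z,y$ be an avoidable path and $Q$ the biconnected component containing it. If one of its edges is in $E'$, Proposition~\ref{propHub} applies. Otherwise $a\notin\{x,y,z\}$, and it suffices to show that $xy$ is an edge active in $\{a,x,y\}$. There are three cases.
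\begin{itemize}
\item If $x,y,z\notin T$, then $xy\in E''$ by Condition 4.
\item If $b\in\{x,y\}$, then $xy$ is a live edge by Condition 3, and $K(xy)\subseteq T\subseteq\{a,x,y\}$.
\item If $z=b$, then $x$ and $y$ are joined by a path of edges active in $N-b$. These edges are in $E''$ and have no end in $T$. They form a cycle with $xb$ and $by$, so they lie in $Q$. Condition 4 gives $xy\in E''$.
\end{itemize}
In each case $xy$ is active in $\{a,x,y\}$.
\end{proof}

\begin{remark}
For $\tau(s)=s$ we have $\Pt=\Pmin$. Let $E_i$ be the set of edges with the $i$th smallest weight. Conditions 1 and 2 force $E_0\cap E''=\emptyset$, which leaves the three cases of \citet[Theorems 20--22]{Skoda17b}.
\begin{itemize}
\item There are two weights and $|E_1|\geq2$. Then $E_0=E_1$, $E''=E_2$, and Conditions 3 and 4 say that $L$ is cycle-complete.
\item There are two weights and $|E_1|=1$. Then $E''=\emptyset$ and only Condition 3 remains.
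\item There are three weights and $|E_1|=1$. Then $E_0=E_1\cup E_2$, $E'=E_2$ and $E''=E_3$. Conditions 3 and 4 say that $L$ is cycle-complete.
\end{itemize}
Theorem~\ref{thTolerance} covers disconnected graphs as well.
\end{remark}

\subsection{The $k$ smallest weights}

Let $k\geq1$. The correspondence $\Pk$ is obtained by taking for $\theta(A)$ the $k$th smallest of the distinct weights in $E(A)$, or $+\infty$ if there are fewer than $k$. Thus an edge of $E(A)$ is active in $A$ if and only if at least $k$ distinct smaller weights occur in $E(A)$. In particular,
\begin{equation}
\label{eqEdges}
\text{a coalition uniting two players induces at least $k+1$ edges.}
\end{equation}
Let $\sigma_1<\cdots<\sigma_{k+r}$ be the edge-weights of $G$, with $r\geq1$. The live edges are those of weight greater than $\sigma_k$. A vertex \emph{owns} a weight $\sigma_i$ if it is incident to every edge of that weight. For $1\leq j\leq r$, we set
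\[
K_j=\{z\in N : z\text{ owns at least $j$ of the weights }\sigma_1,\ldots,\sigma_{k+j-1}\}.
\]
A weight has at most two owners, so $|K_1|\leq2k$.

\begin{theorem}
\label{thLevels}
Let $G$ have $k+r$ different edge-weights, with $k,r\geq1$. There is inheritance of convexity for $\Pk$ if and only if the Edge and Bypass Conditions hold with $K(e)=K_j$ for every edge $e$ of weight $\sigma_{k+j}$. In that case the Hub Condition holds with $K=K_1$. For $r=1$, there is inheritance if and only if the Hub Condition holds and, for every live edge $e$, all $k+1$ weights occur in $E(K_1\cup e)$.
\end{theorem}

\begin{proof}
We have $\theta(N-z)\geq\sigma_{k+j}$ if and only if at most $k-1$ of the weights $\sigma_1,\ldots,\sigma_{k+j-1}$ occur in $E(N-z)$, that is, if and only if $z\in K_j$. So the $K_j$ are the veto sets. For $r=1$, a coalition containing a live edge unites its ends if and only if all weights occur in it. The result follows from Theorem~\ref{thMain} and Proposition~\ref{propHub}.
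\end{proof}

The next theorem extends the bound of three edge-weights of \citet[Proposition 13]{Skoda17b} to every $k$.

\begin{theorem}
\label{thWeights}
Let $k\geq1$ and $\rho(k)=\lfloor(1+\sqrt{8k+9})/2\rfloor$. A weighted graph with inheritance of convexity for $\Pk$ has at most $k+\rho(k)$ different edge-weights. For every $k\geq1$, some connected graph with inheritance of convexity for $\Pk$ has exactly $k+\rho(k)$ different edge-weights.
\end{theorem}

\begin{proof}
The number $\rho(k)$ is the largest integer $r$ with $\binom r2\leq k+1$.

\medskip\noindent
\textbf{Upper bound.}
Suppose that $G$ satisfies the Edge Condition and has $k+r$ weights, with $r\geq1$ and
\begin{equation}
\label{eqContra}
k\leq\binom r2-2.
\end{equation}
Call $\sigma_1,\ldots,\sigma_{k+r-1}$ the \emph{lower} weights. Let $xy$ be an edge of weight $\sigma_{k+r}$, and set $Z=K_r\setminus\{x,y\}$ and $h=|Z|$. The Edge Condition for $xy$ and (\ref{eqEdges}) give
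\begin{equation}
\label{eqTop}
k+1\leq\binom{h+2}{2}.
\end{equation}
In particular $h\geq1$.

Each vertex of $Z$ owns at least $r$ lower weights. Two vertices own at most one weight in common, since such a weight is that of the edge joining them. Hence any $h'$ vertices of $Z$ together own at least $h'r-\binom{h'}2$ lower weights. If $h\geq r-1$, the choice $h'=r-1$ gives
\[
k+r-1\geq r(r-1)-\binom{r-1}2=\binom r2+r-1,
\]
contradicting (\ref{eqContra}). So $1\leq h\leq r-2$.

Let $t$ be the number of lower weights owned by no vertex of $Z$. The choice $h'=h$ gives
\begin{equation}
\label{eqT}
0\leq t\leq k+r-1-hr+\binom h2.
\end{equation}
We claim that
\begin{equation}
\label{eqT2}
t\leq r-h-2.
\end{equation}
If $h=r-2$, then (\ref{eqContra}) and (\ref{eqT}) give
\[
t\leq\binom r2+r-3-r(r-2)+\binom{r-2}2=0.
\]
If $h\leq r-3$, then (\ref{eqTop}) and (\ref{eqT}) give
\[
t\leq r+h^2+h-1-hr\leq r-2h-1\leq r-h-2.
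\]
This proves (\ref{eqT2}).

Let $\sigma_{k+j}$ be the largest lower weight owned by a vertex of $Z$. The $r-1-j$ lower weights above it are counted in $t$. By (\ref{eqT2}) we have $j\geq r-1-t\geq h+1$, so the edges of weight $\sigma_{k+j}$ are live. Among the weights below $\sigma_{k+j}$, exactly $t-(r-1-j)$ have no owner in $Z$. A vertex outside $Z$ owns at most $h$ weights that have an owner in $Z$. By (\ref{eqT2}), it therefore owns at most
\[
h+t-(r-1-j)\leq j-1
\]
weights below $\sigma_{k+j}$. Thus $K_j\subseteq Z$.

An edge $e$ of weight $\sigma_{k+j}$ has an end in $Z$, so $|K_j\cup e|\leq h+1$. The Edge Condition for $e$ and (\ref{eqEdges}) give $k+1\leq\binom{h+1}2$. Inserting this in (\ref{eqT}) and using $r\geq h+2$, we obtain
\[
0\leq t\leq h^2-2-(h-1)r\leq h^2-2-(h-1)(h+2)=-h,
\]
a contradiction.

\medskip\noindent
\textbf{Construction.}
Let $r=\rho(k)\geq2$, and write $k+1=\binom r2+d$ with $0\leq d\leq r-1$. We build a connected graph with $k+r$ edges of distinct weights, in which any two players are united by at most one minimal coalition. Lemma~\ref{lemPair} and Theorem~\ref{thMain} then give inheritance of convexity.

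Assume first $d=0$, so that $r\geq3$. Take the complete graph on $r+1$ vertices and remove one edge $ab$. There remain $\binom{r+1}2-1=k+r$ edges. Give them distinct weights, with the heaviest edge incident to $a$. The only proper coalitions inducing at least $k+1=\binom r2$ edges are $N-a$ and $N-b$. Each has exactly one active edge, its heaviest one. These two edges differ, since only one of them is incident to $a$. So any two players are united by at most one proper coalition, as required.

Assume now $d\geq1$. Take the complete graph on a set $R$ of $r+1$ vertices, and attach $d-1$ new leaves to one of its vertices. There are $\binom{r+1}2+d-1=k+r$ edges. Give them distinct weights, with the pendant edges heaviest. A coalition missing a vertex of $R$ induces at most $\binom r2+d-1=k$ edges and unites no players. A coalition containing $R$ contains the $k$ lightest edges, as $d-1\leq r$, so all live edges it contains are active in it. The interior vertices of any elementary path are in $R$. Hence, if $N$ unites $x$ and $y$, the only minimal coalition uniting them is $R\cup\{x,y\}$.
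\end{proof}

\subsection{Complexity analysis}

We begin with a correspondence given by an oracle which, on input $A$, returns a block label for each player of $A$. Monotonicity is assumed and is not tested.

\begin{proposition}
\label{propOracle}
For a monotone correspondence, inheritance of convexity can be decided with at most $\binom n2+n+1$ oracle calls and $O(n^3)$ further operations. For $n\geq4$, every deterministic algorithm needs at least $\binom n2$ calls in the worst case.
\end{proposition}

\begin{proof}
We check the two conditions of Theorem~\ref{thGeneral}. Query $N$ and the $n$ coalitions $N-z$. For each pair united by $N$, compute $H(x,y)$ in $O(n)$ time and query it. This decides the Pair Condition. The intersection graph of $\Pi_i$ and $\Pi_j$ has at most $n$ edges. It can be built by bucket sorting the pairs of labels, and tested for cycles, in $O(n)$ time. This decides the Forest Condition.

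For the lower bound, consider $\cP_M$ on the complete graph, for which convexity is inherited. Deleting an edge $xy$ changes $\cP_M(A)$ only for $A=\{x,y\}$. For $n\geq4$ the resulting graph is not cycle-complete, so convexity is no longer inherited. A correct algorithm run on the complete graph must therefore query every pair.
\end{proof}

In particular, for any threshold computable in polynomial time, inheritance of convexity for $\cP_\theta$ can be decided in polynomial time. For our two examples the bounds are better. We count a comparison of weights or an evaluation of $\tau$ as one operation.

\begin{proposition}
\label{propTime}
Inheritance of convexity can be decided in $O(n+|E|)$ time for $\Pt$, given adjacency lists, and in $O(k^2n^2)$ time for $\Pk$, given $k\geq1$ and the weighted adjacency matrix.
\end{proposition}

\begin{proof}
Consider $\Pt$. The two lightest edges and a heaviest edge determine $E_0$, $E'$ and $E''$ in linear time. We accept if no edge is live. Otherwise the vertex $a$ of Theorem~\ref{thTolerance} is an end of any fixed lightest edge, so there are two candidates. For each of them, Conditions 1 and 2 are checked in linear time, after storing the weights of the edges at $a$ in an array. The biconnected components of $L$ are found in linear time \citep{Tarjan72}, and their total size is $O(n+|E|)$. Conditions 3 and 4 are checked within each of them by computing degrees and connected components.

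Consider $\Pk$. Scan the matrix while keeping a sorted list of the distinct weights. As $\rho(k)\leq2k$, Theorem~\ref{thWeights} allows us to reject once the list has more than $3k$ entries. We accept if it ends with at most $k$ entries. Otherwise we replace the weights by their ranks. These steps take $O(kn^2)$ time, and afterwards any partition $\Pk(A)$ can be computed in $O(|A|^2+k)$ time. We compute $K_1$, the at most $2k$ partitions $\Pi_z$ with $z\in K_1$, and the biconnected components of $L$.

Let $x,y$ be distinct vertices of one biconnected component. By (V3), $H(x,y)\subseteq K_1\cup\{x,y\}$. We can thus find $H(x,y)$ in $O(k)$ time and test whether it unites $x$ and $y$ in $O(k^2)$ time. There are at most $\binom n2$ such tests, and inheritance requires all of them to succeed. Their success is also sufficient. Indeed, each instance of the Edge and Bypass Conditions concerns two vertices of one biconnected component, and the proof of Theorem~\ref{thMain} derives it from the Pair Condition for those two vertices alone.
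\end{proof}

\end{document}
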